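# On the Strong Duality for Three Dual Problems in Convex Mathematical Programming: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program in $\mathbb R^n$ with finitely many inequality constraints is considered together with its Lagrange, Fenchel and Fenchel–Lagrange duals. Wanka and Boţ showed that all three duals attain the primal value, provided that this value is finite and that some feasible point in the relative interior of the underlying set satisfies the non-affine constraints strictly.

A short, self-contained proof of this theorem is given. The multipliers are constructed by induction on the number of constraints, each one being zero or an infimum of quotients. No separation theorem, theorem of the alternative, linear programming duality or compactness argument is used.

## 1 The primal problem and its three duals

Let $X\subseteq\mathbb R^n$, let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ have $\operatorname{dom}f=X$, and let $g=(g_1,\dots,g_k)^T:\mathbb R^n\to\mathbb R^k$. The primal problem is

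$$(P)\qquad \inf_{x\in G}f(x),\qquad G=\{x\in X: g(x)\leqq 0\}\neq\emptyset,$$

where inequalities between vectors are meant componentwise. With the conjugate $f^*(p)=\sup_{y\in X}[p^Ty-f(y)]$, the three duals studied by Wanka and Boţ [8] are

$$\begin{aligned}
(P_1^*)\quad&\sup_{q\geqq0}d_1(q), & d_1(q)&=\inf_{x\in X}[f(x)+q^Tg(x)],\\
(P_2^*)\quad&\sup_{p\in\mathbb R^n}d_2(p), & d_2(p)&=-f^*(p)+\inf_{x\in G}p^Tx,\\
(P_3^*)\quad&\sup_{p\in\mathbb R^n,\ q\geqq0}d_3(p,q), & d_3(p,q)&=-f^*(p)+\inf_{x\in X}[p^Tx+q^Tg(x)].
\end{aligned}$$

A point $x'$ belongs to the relative interior $\operatorname{rint}X$ if $x'\in X$ and $X$ contains all points of its affine hull $\operatorname{aff}X$ that are sufficiently close to $x'$. The constraint qualification is the following.

**(CQ)** There is an $x'\in\operatorname{rint}X$ with $g_i(x')\le0$ for every affine $g_i$ and $g_i(x')<0$ for every other $g_i$.

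Theorem 3 of [8] states that for convex data, under (CQ) and with $\inf(P)$ finite, each dual attains the value $\inf(P)$. Its proof combines a proper separation argument in $\mathbb R^{n+1}$ with two applications of a theorem of the alternative quoted from [4].

The main difficulty lies in that quoted theorem, because affine constraints may be active at $x'$. The standard treatment handles them by a refined separation theorem for a polyhedron and a convex set (cf. [7, Theorems 20.2, 21.2 and 28.2] and [3]). Basu, Martin and Ryan [2] avoid separation by means of semi-infinite Fourier–Motzkin elimination, but their Slater theorem requires every constraint to be strict at $x'$.

Section 2 removes this difficulty by a direct induction. The statements proved there are classical, and so are three ingredients of the argument:

- The choice of the multiplier in Proposition 1 is the familiar one-dimensional step from the proof of the Hahn–Banach theorem.
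- Dropping a redundant constraint, or else passing to its hyperplane, is the pattern of inductive proofs of the linear Farkas lemma (cf. [1], [5]).
- Duplicating the variable, as in Section 3, is a standard way to pass from Lagrange to Fenchel duality (cf. [6]).

The contribution is the induction step of Proposition 2, which makes this pattern work for convex functions on an arbitrary convex set. I know of no earlier proof of the theorem along these lines.

## 2 The construction of the multipliers

We begin with a single constraint.

**Proposition 1** *Let $C$ be a convex set and let $\varphi,h:C\to\mathbb R$ be convex. Suppose that $h$ takes a negative value and that $\varphi(x)\ge0$ whenever $h(x)\le0$. Then $\varphi+\lambda h\ge0$ on $C$ for some $\lambda\ge0$.*

**Proof:** Put

$$\lambda=\inf\left\{\frac{\varphi(y)}{-h(y)}:\ y\in C,\ h(y)<0\right\}\in[0,+\infty).$$

The inequality $\varphi(x)+\lambda h(x)\ge0$ holds by the definition of $\lambda$ if $h(x)<0$, and by assumption if $h(x)=0$.

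Let $h(x)>0$. For any $y\in C$ with $h(y)<0$, the convex combination

$$w=\frac{h(x)\,y-h(y)\,x}{h(x)-h(y)}$$

satisfies $h(w)\le0$ by the convexity of $h$. Hence $\varphi(w)\ge0$, and the convexity of $\varphi$ gives $h(x)\varphi(y)-h(y)\varphi(x)\ge0$. Divide by $-h(y)$ and take the infimum over $y$ to obtain $\varphi(x)+\lambda h(x)\ge0$. ■

For several constraints, what matters is the order in which the multipliers are chosen. If the last constraint is strict at the given point, its multiplier is chosen before the others. If it is active, its multiplier is chosen after them.

**Proposition 2** *Let $Z\subseteq\mathbb R^d$ be convex and let $\varphi,h_1,\dots,h_m:Z\to\mathbb R$ be convex. Let $z'\in\operatorname{rint}Z$ be such that, for each $i$, either $h_i(z')<0$, or $h_i(z')=0$ and $h_i$ is the restriction of an affine function. Suppose that $\varphi(z)\ge0$ whenever $h_1(z),\dots,h_m(z)\le0$. Then there are $\lambda_1,\dots,\lambda_m\ge0$ with*

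$$\varphi+\sum_{i=1}^m\lambda_ih_i\ge0\quad\text{on }Z.$$

**Proof:** We use induction on $m$, for all sets and functions simultaneously. The case $m=0$ is trivial. For $m\ge1$ write $h=h_m$ and

$$C=\{z\in Z: h_i(z)\le0\text{ for all }i<m\}.$$

This set is convex and contains $z'$.

(i) *Let $h(z')<0$.* Proposition 1 on $C$ gives $\lambda_m\ge0$ with $\varphi+\lambda_mh\ge0$ on $C$. The induction hypothesis, applied on $Z$ to the convex function $\varphi+\lambda_mh$, gives the other multipliers.

(ii) *Let $h$ be affine with $h(z')=0$.* If $\varphi\ge0$ on $C$, take $\lambda_m=0$ and apply the induction hypothesis. Otherwise choose $a\in C$ with $\varphi(a)<0$. Necessarily $h(a)>0$.

The set $Z_0=\{z\in Z:h(z)=0\}$ is the intersection of $Z$ with an affine subspace through $z'$, so it is convex and $z'\in\operatorname{rint}Z_0$. The induction hypothesis on $Z_0$ gives $\lambda_1,\dots,\lambda_{m-1}\ge0$ such that the convex function

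$$\psi=\varphi+\sum_{i<m}\lambda_ih_i:Z\to\mathbb R$$

is nonnegative on $Z_0$. Since $a\in C$, we have $\psi(a)\le\varphi(a)<0$.

It follows that $\psi(z)\ge0$ for every $z\in Z$ with $h(z)\le0$. Indeed, if $\psi(z)<0$, then $\psi$ is negative on the whole segment $[z,a]$. But this segment meets $Z_0$, because $h(z)\le0<h(a)$.

Finally, since $z'\in\operatorname{rint}Z$, the point $z'+\varepsilon(z'-a)$ lies in $Z$ for small $\varepsilon>0$, and $h$ takes the value $-\varepsilon h(a)<0$ there. So Proposition 1 applies to $\psi$ and $h$ on $Z$, and gives $\lambda_m\ge0$ with $\psi+\lambda_mh\ge0$ on $Z$. ■

The following standard example shows that the relative interior cannot be dispensed with in (ii).

**Example 1:** Let $Z=[0,+\infty)$, $\varphi(z)=-\sqrt z$, $h_1(z)=z$ and $z'=0$. Every assumption holds except $z'\in\operatorname{rint}Z$. For each $\lambda\ge0$, the function $-\sqrt z+\lambda z$ is negative for small $z>0$.

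## 3 The strong duality and the relations between the duals

By the definition of $f^*$,

$$d_3(p,q)=\inf_{x,y\in X}\,[f(y)+p^T(x-y)+q^Tg(x)].\tag{1}$$

For all $p\in\mathbb R^n$ and $q\geqq0$, and without any convexity assumption, we have

$$d_3(p,q)\le d_1(q)\le\inf(P),\qquad d_3(p,q)\le d_2(p)\le\inf(P).\tag{2}$$

To compare $d_3$ with $d_1$, restrict (1) to $y=x$. To compare it with $d_2$, restrict (1) to $x\in G$ and use $q^Tg(x)\le0$. The bounds by $\inf(P)$ hold because each $x\in G$ satisfies $d_1(q)\le f(x)+q^Tg(x)\le f(x)$ and $d_2(p)\le-f^*(p)+p^Tx\le f(x)$.

One application of Proposition 2 now solves all three duals.

**Theorem 1** ([8, Theorem 3]) *Let $X$ be convex, let $f,g_1,\dots,g_k$ be convex, let (CQ) hold and let $\inf(P)$ be finite. Then the three duals have solutions and*

$$\inf(P)=\max(P_1^*)=\max(P_2^*)=\max(P_3^*).$$

**Proof:** On $Z=X\times X$ consider the function $\varphi(x,y)=f(y)-\inf(P)$ and the constraints

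$$g_i(x)\le0\quad(i=1,\dots,k),\qquad x_j-y_j\le0,\quad y_j-x_j\le0\quad(j=1,\dots,n).$$

They say that $y=x\in G$, so they imply $\varphi(x,y)\ge0$. The point $z'=(x',x')$ lies in $\operatorname{rint}Z$ and satisfies all of them. By (CQ), only affine constraints are active at $z'$.

Proposition 2 therefore gives multipliers $q_0\in\mathbb R^k_+$ and $p^+,p^-\in\mathbb R^n_+$ for the three groups of constraints. With $p_0=p^+-p^-$ its conclusion reads

$$f(y)+p_0^T(x-y)+q_0^Tg(x)\ge\inf(P)\qquad\text{for all }x,y\in X.$$

By (1), this means $d_3(p_0,q_0)\ge\inf(P)$. By (2),

$$d_1(q_0)=d_2(p_0)=d_3(p_0,q_0)=\inf(P),$$

and no dual objective value is larger. Thus $q_0$, $p_0$ and $(p_0,q_0)$ solve $(P_1^*)$, $(P_2^*)$ and $(P_3^*)$, respectively. ■

In [8], strong duality is reached through two comparisons between the duals, each valid under weaker assumptions. They were not needed above, but they also follow from Proposition 2.

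**Theorem 2** ([8, Theorems 1 and 2]) *Let $X$ and $g_1,\dots,g_k$ be convex.*

*(a) If $f$ is convex, then $\sup(P_1^*)=\sup(P_3^*)$.*

*(b) If (CQ) holds, then $\sup(P_2^*)=\sup(P_3^*)$.*

**Proof:** By (2), it suffices to show that every finite value of $d_1$, respectively $d_2$, is bounded above by a value of $d_3$.

(a) Let $q\geqq0$ with $d_1(q)$ finite. Choose $x'\in\operatorname{rint}X$, which is possible because a nonempty convex set in $\mathbb R^n$ has nonempty relative interior [7, Theorem 6.2]. Apply Proposition 2 on $X\times X$ to $f(y)+q^Tg(x)-d_1(q)$, with $z'=(x',x')$ and only the constraints $\pm(x_j-y_j)\le0$. By (1), this gives a $p$ with $d_3(p,q)\ge d_1(q)$.

(b) Let $d_2(p)$ be finite, so that $\beta=\inf_{x\in G}p^Tx$ is finite. Apply Proposition 2 on $X$ to $p^Tx-\beta$, with the constraints $g_i(x)\le0$ and the point $x'$ from (CQ). This gives a $q\geqq0$ with $d_3(p,q)\ge-f^*(p)+\beta=d_2(p)$. ■
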